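\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent\textit{Proof.} }{\hfill\rule{0.3em}{0.5em}\medskip}
\def\Pr{{\rm Pr}}
\def\E{{\rm E}}

\begin{document}
\title{\bf On the Exact Price of the Oracle Property and Optimal Hodges' Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The oracle Hodges' estimator of Wu and Zhou has, in every model, a maximal risk that tends to the supremum of the loss. Under contiguity the same is known of all oracle estimators. We determine exactly the smallest limiting maximal risk of an oracle estimator for models that have limit experiments, without assuming contiguity, independence or a root-$n$ rate, and we construct a Hodges-type estimator that attains it. For the uniform distribution on a cube, the total price of adapting to all $2^d$ submodels is positive but bounded in $d$. In a model with a random scale, an oracle estimator has smaller mean squared error than the best equivariant estimator at every parameter value and every sample size. For i.i.d.\ models of finite metric and VC dimension we give matching exponential bounds on the error of sparse estimators, in terms of an index computed from one observation.

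\bigskip
\noindent\textbf{Keywords}: contiguity; Hodges' estimator; limit experiment; minimax risk; oracle property.
\end{abstract}

\section{Introduction}

Many procedures choose a model and estimate its parameters in a single step, by setting some coordinates of the estimate to prescribed values. Since Fan and Li (2001), such procedures have commonly been recommended on the ground that they behave in large samples as if the right model were known.

To make this precise, let $\theta\in\Theta\subset\mathbb{R}^d$, and fix a center $c$ and a rate $r_n\to\infty$. For $b\subset\{1,\dots,d\}$ with complement $\bar b$, put $\Theta_b=\{\theta\in\Theta:\theta_{\bar b}=c_{\bar b}\}$, and let $b(\theta)=\{j:\theta_j\ne c_j\}$. Let $\check\theta_n(b)$ be the \emph{ideal estimator} that one would use knowing that $\theta\in\Theta_b$. Its coordinates in $\bar b$ equal $c_{\bar b}$. It may be a restricted maximum likelihood estimator, or the linear correction of a full-model estimator used by Wu and Zhou (2016).

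\begin{definition}\label{oracle}
A sequence of estimators $T_n$, possibly randomized, has the oracle property if for every $\theta\in\Theta$
\begin{enumerate}
\item[(1)] $\Pr_\theta(T_{n,\bar b(\theta)}=c_{\bar b(\theta)})\to1$ (sparsity); and
\item[(2)] $r_n\{T_n-\check\theta_n(b(\theta))\}\to0$ in $\Pr_\theta$-probability.
\end{enumerate}
\end{definition}

For a nondecreasing loss $l$, write
\[
R_n(T_n)=\sup_{\theta\in\Theta}\E_\theta\,l(r_n\|T_n-\theta\|).
\]
Earlier work on this maximal risk falls into two groups.
\begin{enumerate}
\item[(1)] \emph{One estimator in any model.} Wu and Zhou (2016, Theorem 2.2) obtain the oracle property by thresholding each coordinate of an $r_n$-consistent estimator. Their Theorem 4.2 shows that the result is surely far from $\theta$ on certain sets near the hyperplanes $\theta_j=c_j$, so that $R_n\to l(\infty)$.
\item[(2)] \emph{Any estimator under contiguity.} Leeb and P\"otscher (2008, Theorem 2.1) prove $R_n\to l(\infty)$ for every sparse estimator in regular regression, and note that their proof works wherever local alternatives are contiguous. Yang (2005) proves a related result for consistent model selection, and Casella and Consonni (2009) discuss the role of contiguity in it. For exponential families, van der Pas and Gr\"unwald (2018) show that a strongly consistent selector need lose only a factor $\log\log n$.
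\end{enumerate}
These results leave open how well the best oracle estimator performs at the level of generality of (1). We answer this question as follows.
\begin{enumerate}
\item[(1)] Theorem \ref{main}, the main result, gives the minimum of $\limsup_nR_n(T_n)$ over all oracle estimators. It is the largest of a family of constrained Bayes risks in the limit experiments. Under contiguity it reduces to $l(\infty)$.
\item[(2)] The formula yields a necessary and sufficient condition for bounded risk. It also shows that the costs of different submodels do not add up. For the uniform distribution on a cube, the value is between $d/2+0.04$ and $d/2+0.35$, against $d/2$ for the midrange and $\infty$ for the estimator of Wu and Zhou (Theorem \ref{cube}).
\item[(3)] With dependent data the oracle property may cost nothing, even in finite samples (Theorem \ref{free}).
\item[(4)] For i.i.d.\ data we dispense with limit experiments and identify the optimal exponent of the error probability (Theorem \ref{exponent}).
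\end{enumerate}

Section 2 defines the new estimators and Section 3 proves their oracle property. Their performance is studied in Section 4, and Section 5 discusses limitations. The two theorems on which the constructions rest are proved in the Appendix. Throughout, $C$ denotes constants that do not depend on $n$ or $\theta$.

\section{Limit experiments and Hodges' estimators}

\subsection{A constrained Bayes risk}

Let $\Theta$ be a compact rectangle with $c$ in its interior. The data have law $P_{n,\theta}$, with a jointly measurable density $p_{n,\theta}$ relative to a $\sigma$-finite measure $\mu_n$, for $\theta$ in an open set containing $\Theta$. The loss $l:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and $l(u)\le C(1+u)^s$ for some $s>0$. We use three conditions.
\begin{enumerate}
\item[(A1)] Some $\Theta$-valued estimator $\hat\theta_n$ satisfies $\sup_n\sup_{\theta\in\Theta}\E_\theta W_n^k<\infty$ for all $k$, where $W_n=r_n\|\hat\theta_n-\theta\|$.
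\item[(A2)] $\lim_{\delta\downarrow0}\limsup_n\sup\{\|P_{n,\theta}-P_{n,\theta'}\|_{TV}:r_n\|\theta-\theta'\|\le\delta\}=0$.
\item[(A3)] For each $b$ and $\theta\in\Theta_b$ there are an experiment $(Q_h)_{h\in\mathbb{R}^d}$, with densities $q_h$ relative to a measure $\nu$, and a statistic $Z$ in it with the following property. Let $\theta_n\to\theta$ in $\Theta_b$, let $Z_n=r_n(\check\theta_n(b)-\theta_n)$, and let $F\subset\mathbb{R}^d$ be finite. Then
\[
\int\Psi\big(Z_n,(p_{n,\theta_n+h/r_n})_{h\in F}\big)\,d\mu_n\to\int\Psi\big(Z,(q_h)_{h\in F}\big)\,d\nu
\]
for each continuous $\Psi(z,q)$ that is positively homogeneous of degree one in $q$ and satisfies $|\Psi(z,q)|\le C\sum_hq_h$.
\end{enumerate}
Conditions (A1) and (A2) say that $r_n$ is the correct rate. Condition (A3) is weak convergence of the local experiments in the sense of Le Cam (1986), jointly with the ideal estimator. The $Q_h$ need not be mutually absolutely continuous.

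Fix $b$ and $\theta\in\Theta_b$, let $\mathbb{L}_b=\{h:h_{\bar b}=0\}$, and put
\[
N=\bigcup_{g\in\mathbb{L}_b\cap\mathbb{Q}^d}\{q_g>0\}.
\]
This is the set of limiting observations that do not refute the submodel. For a probability $\pi$ on $\mathbb{R}^d$ with finite support, let $\Lambda_\pi(a,q)=\sum_h\pi_h\,l(\|a-h\|)\,q_h$, and define
\begin{align}
\mathcal{B}_{b,\theta}(\pi)&=\int_N\Lambda_\pi(Z,q)\,d\nu+\int_{N^c}\min_{a\in\mathbb{R}^d}\Lambda_\pi(a,q)\,d\nu,\label{bayes}\\
v(l)&=\max_b\ \sup_{\theta\in\Theta_b}\ \sup_\pi\ \mathcal{B}_{b,\theta}(\pi).\label{value}
\end{align}
Thus $\mathcal{B}_{b,\theta}(\pi)$ is the Bayes risk of a statistician who must report the ideal estimate on $N$ and is free elsewhere.

\subsection{Optimal oracle Hodges' estimators}

\noindent{\bf 1. General version.}

\noindent The estimator is assembled from local rules, each of which respects a single submodel.

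\begin{theorem}\label{local}
Assume (A2), (A3) and $v=v(l)<\infty$. For $K\ge1$ and $0<\varepsilon<1$ there is $n_0(K,\varepsilon)$ with the following property. Let $n\ge n_0$ and $\vartheta\in\Theta_b$ for some $b$, and let $\Pi$ be the projection onto the closed ball of radius $K/r_n$ about $\vartheta$. Then there is a randomized estimator $D=D_{n,b,\vartheta}$ with values in this ball such that, for all $\theta\in\Theta$ in the ball,
\begin{enumerate}
\item[(i)] $\E_\theta\,l(r_n\|D-\theta\|)\le v+\varepsilon$;
\item[(ii)] $\Pr_\theta(D\ne\Pi\check\theta_n(b))\le\varepsilon$ if $\theta\in\Theta_b$.
\end{enumerate}
\end{theorem}

We apply this with $K=2\sqrt d\,L$ and $\varepsilon=1/L$. The integers $L=L_n>4$ tend to infinity so slowly that $L/r_n\to0$ and $n\ge n_0(K,\varepsilon)$ for all large $n$. For the remaining $n$ we use $\hat\theta_n$.

\begin{definition}
Draw $U$ uniformly from $\{0,\dots,L-1\}^d$, independently of everything else, and divide $\mathbb{R}^d$ into the cells $r_n^{-1}(U+Lk+[0,L)^d)$, $k\in\mathbb{Z}^d$. For a cell $J$ meeting $\Theta$, let $b(J)$ be the set of $j$ such that the $j$th side of $J$ does not contain $c_j$, and fix a point $\vartheta(J)\in J\cap\Theta_{b(J)}$. Set
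\[
T_n^*=D_{n,b(J),\vartheta(J)},\quad\hbox{where $J$ is the cell containing }\hat\theta_n.
\]
\end{definition}
The point $\vartheta(J)$ exists because $\Theta$ is a rectangle containing $c$.

\bigskip
\noindent{\bf 2. I.i.d.\ version.}

\noindent This version does not use (A1)--(A3). Let $X_1,\dots,X_n$ be i.i.d.\ from $P_\theta$ on a standard Borel space, with jointly measurable densities $p_\theta$. Assume that $\theta\mapsto P_\theta$ is one-to-one and continuous for the Hellinger distance $H$, and write
\begin{gather*}
H^2(\theta,\xi)=\int(\sqrt{p_\theta}-\sqrt{p_\xi})^2,\qquad\rho_n=\sqrt n\,H,\\
A_M(\theta,\xi)=\{x:p_\theta(x)>Mp_\xi(x)\}.
\end{gather*}
On $A_M(\theta,\xi)$ we have $\sqrt{p_\theta}-\sqrt{p_\xi}\ge(1-M^{-1/2})\sqrt{p_\theta}$. Hence, for $M\ge4$,
\begin{equation}\label{mass}
M\,P_\xi(A_M(\theta,\xi))\le P_\theta(A_M(\theta,\xi))\le4H^2(\theta,\xi).
\end{equation}
Define
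\[
\kappa(\xi)=\lim_{M\to\infty}\ \liminf_{\theta\to\xi}\ \frac{P_\theta(A_M(\theta,\xi))}{H^2(\theta,\xi)},
\]
where the outer limit is decreasing. We use two conditions of finite dimension.
\begin{enumerate}
\item[(B1)] There is $\beta$ such that, for all $\delta>0$ and $R\ge1$, a $\delta$-separated subset of an $H$-ball of radius $R\delta$ has at most $CR^\beta$ points.
\item[(B2)] The sets $A_M(\theta,\xi)$, with $\theta,\xi\in\Theta$ and $M\ge4$, form a class of finite Vapnik--Chervonenkis (VC) dimension $w$.
\end{enumerate}

Let $\mathcal{G}_n$ be a maximal subset of $\Theta$ whose points are at $\rho_n$-distance greater than $1$ from one another. For distinct $a,a'\in\mathcal{G}_n$, put $\eta=\rho_n(a,a')^{-1/2}$ and
\[
\psi_{aa'}=\frac{\sqrt{p_{a'}}+\eta\sqrt{p_a}}{\sqrt{p_a}+\eta\sqrt{p_{a'}}}\qquad(0/0=1).
\]
Say that $a'$ \emph{beats} $a$ if $\prod_i\psi_{aa'}(X_i)\ge1$. Let $\Delta(a)$ be the largest $\rho_n$-distance from $a$ to a point that beats it, or $0$ if there is none. Let $\bar\theta_n$ minimize $\Delta$.

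Fix $0<\gamma\le1/2$. Let $m_n(\xi)$ be the largest integer $m\in[2,n]$ such that
\begin{equation}\label{level}
nP_a(A_{4^m}(a,\xi))\ge\gamma\rho_n^2(a,\xi)-1\quad\hbox{for all }a\in\mathcal{G}_n\hbox{ with }\rho_n(a,\xi)\le m^2,
\end{equation}
or $0$ if there is none. Let $S_n$ consist of those $\xi\in\Theta$ for which $m=m_n(\xi)\ge2$, $\rho_n(\bar\theta_n,\xi)\le m$, and no observation falls in any of the sets $A_{4^m}(a,\xi)$ appearing in \eqref{level}.

\begin{theorem}\label{sets}
Assume (B1) and (B2). Then
\begin{enumerate}
\item[(i)] $\Pr_\xi(\xi\in S_n)\to1$ whenever $\kappa(\xi)\ge\gamma$;
\item[(ii)] for all $n$, $\theta\in\Theta$ and $R>0$,
\[
\Pr_\theta\Big(\sup_{\xi\in S_n\cup\{\bar\theta_n\}}\rho_n(\xi,\theta)>R\Big)\le C\exp(-\gamma R^2+CR^{3/2}).
\]
\end{enumerate}
\end{theorem}

\begin{definition}
Let $\Theta^{(1)},\Theta^{(2)},\dots$ be a finite or countable list of nonempty closed subsets of $\Theta$. Let $T_n^{(i)}$ be a point of $S_n\cap\Theta^{(i)}$, or a fixed point of $\Theta^{(i)}$ if this intersection is empty. Set $T_n^\dagger=T_n^{(i)}$ for the first $i$ with $S_n\cap\Theta^{(i)}\ne\emptyset$, and $T_n^\dagger=\bar\theta_n$ if there is no such $i$.
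\end{definition}
The \emph{coordinate list} consists of the proper submodels $\Theta_b$, ordered by increasing $|b|$.

\subsection{Two remarks}

\begin{remark}\rm
The set of pairs $(\hbox{data},\xi)$ with $\xi\in S_n$ is Borel. The projection of a Borel set is universally measurable and admits a universally measurable selection (Kechris, 1995, Theorems 18.1 and 21.10). As the model is dominated, the events and estimators above can be taken measurable after a change on a null set.
\end{remark}

\begin{remark}\rm
Several ingredients are borrowed. Localizing by a discretized preliminary estimator is Le Cam's device. Minimax estimation subject to good behavior at a point was studied in the normal case by Bickel (1983). The estimator $\bar\theta_n$ is a test-based estimator in the style of Birg\'e (2006), with bounded statistics as in Baraud (2011). The numerator in $\kappa$ occurs in the contiguity criterion of Oosterhoff and van Zwet (1979). Choosing the first compatible member of a countable list goes back to Cover (1973).
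\end{remark}

\section{Model selection function and oracle property of $T_n^*$ and $T_n^\dagger$}

\begin{theorem}\label{select}
\begin{enumerate}
\item[(1)] Assume (A1)--(A3) and $v(l)<\infty$. Then $\Pr_\theta(T_n^*=\check\theta_n(b(\theta)))\to1$ for all $\theta\in\Theta$.
\item[(2)] Assume (B1), (B2) and $\kappa\ge\gamma$ on $\bigcup_i\Theta^{(i)}$. If $\Theta^{(i)}$ is the first listed set containing $\theta$, then $\Pr_\theta(T_n^\dagger=T_n^{(i)})\to1$. If the list is finite and no member contains $\theta$, then $\Pr_\theta(T_n^\dagger=\bar\theta_n)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Call $U$ \emph{good} if the closed ball of radius $\sqrt L/r_n$ about $\theta$ lies in one cell. For every $\theta$,
\begin{equation}\label{good}
\Pr(U\hbox{ is not good})\le d(2\sqrt L+1)/L.
\end{equation}
Let $J$ be the cell containing $\theta$. It depends on $U$ but not on the data. By \eqref{good} and (A1), $\hat\theta_n\in J$ with probability tending to one. Since $L/r_n\to0$, for large $n$ we have $b(J)=b(\theta)$ whatever $U$ is.

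Given $U$, Theorem \ref{local}(ii) shows that the rule attached to $J$ equals $\Pi\check\theta_n(b(\theta))$ with probability at least $1-1/L$. Now $r_n\|\theta-\vartheta(J)\|\le K/2$, and $r_n(\check\theta_n(b(\theta))-\theta)$ is tight by (A3). So the projection has no effect, with probability tending to one.

(2) Each closed set not containing $\theta$ is at positive Hellinger distance from $\theta$. By Theorem \ref{sets}(ii), $S_n$ misses any finite number of such sets with probability tending to one. By Theorem \ref{sets}(i), with probability tending to one it meets the first set containing $\theta$, if there is one.
\end{proof}

Take the ideal estimators to be those of Wu and Zhou. Then $T_n^*$ coincides with their estimator with probability tending to one at each fixed $\theta$, so it satisfies every conclusion of their Theorem 2.2. The two estimators differ near the submodels, where the maximal risk is decided.

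\section{Performance of oracle estimators}

\subsection{The exact minimax risk}

\begin{theorem}\label{main}
Assume (A1)--(A3). Every sequence $T_n$ with the oracle property satisfies
\[
\liminf_{n\to\infty}R_n(T_n)\ge v(l).
\]
If $v(l)<\infty$, then $T_n^*$ has the oracle property and $R_n(T_n^*)\to v(l)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix $b$, $\theta\in\Theta_b$, a prior $\pi$, a finite set $G\subset\mathbb{L}_b\cap\mathbb{Q}^d$ and $M>0$. Let $F=G\cup{\rm supp}\,\pi$ and
\[
e_n(\vartheta)=\E_\vartheta\min\{1,r_n\|T_n-\check\theta_n(b)\|\}.
\]
We claim that there are $\theta_n\to\theta$ in $\Theta_b$ such that $\theta_n+F/r_n\subset\Theta$ for large $n$ and
\begin{equation}\label{generic}
\sum_{g\in G}e_n(\theta_n+g/r_n)\to0.
\end{equation}
If $b=\emptyset$, take $\theta_n=c$. Otherwise we average, as in Bahadur (1964). Almost every $\vartheta\in\Theta_b$, for $|b|$-dimensional Lebesgue measure, has $b(\vartheta)=b$. Hence $\int_{\Theta_b}e_n\to0$ by Definition \ref{oracle}(2). Let $O$ be a relatively open ball of $\Theta_b$ whose closure lies in the interior of $\Theta$. For large $n$ we have $O+F/r_n\subset\Theta$ and
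\[
\int_O\sum_{g\in G}e_n(\vartheta+g/r_n)\,d\vartheta\le|G|\int_{\Theta_b}e_n\to0.
\]
A diagonal argument over balls $O$ converging to $\theta$ proves the claim.

Now put
\[
\Psi_{G,M}(z,q)=\inf_{a\in\mathbb{R}^d}\Big\{\Lambda_\pi(a,q)+M\min(1,\|a-z\|)\sum_{g\in G}q_g\Big\}.
\]
The infimum may be restricted to any closed ball containing $z$ and $F$, because projection onto that ball increases neither term. So $\Psi_{G,M}$ is continuous. It is homogeneous in $q$, and taking $a=0$ bounds it by $C\sum_hq_h$. Bounding the maximal risk below by the $\pi$-average and minimizing under the integral gives
\[
R_n(T_n)+M\sum_{g\in G}e_n(\theta_n+g/r_n)\ge\int\Psi_{G,M}\big(Z_n,(p_{n,\theta_n+h/r_n})_{h\in F}\big)\,d\mu_n.
\]
By \eqref{generic} and (A3), $\liminf_nR_n(T_n)\ge\int\Psi_{G,M}(Z,q)\,d\nu$.

Let $G\uparrow\mathbb{L}_b\cap\mathbb{Q}^d$ and $M\uparrow\infty$. On $N^c$ the integrand is always $\min_a\Lambda_\pi(a,q)$. On $N$ we have $M\sum_{g\in G}q_g\uparrow\infty$, so the integrand increases to $\Lambda_\pi(Z,q)$, since $\Lambda_\pi(\cdot,q)$ is continuous and nonnegative. Monotone convergence gives $\liminf_nR_n(T_n)\ge\mathcal{B}_{b,\theta}(\pi)$.

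\emph{Upper bound.} The oracle property of $T_n^*$ is Theorem \ref{select}(1). Fix $\theta\in\Theta$ and condition on $U$. On $\{W_n\le\sqrt L\}$, the cell used by $T_n^*$ meets the ball of radius $\sqrt L/r_n$ about $\theta$. There is one such cell if $U$ is good, and there are at most $2^d$ otherwise. Each of them that meets $\Theta$ has
\[
r_n\|\theta-\vartheta(J)\|\le\sqrt L+\sqrt d\,L\le K,
\]
so its rule has risk at most $v(l)+1/L$ at $\theta$. We bound the loss of $T_n^*$ by the sum of the losses of these rules.

On $\{W_n>\sqrt L\}$ we have $r_n\|T_n^*-\theta\|\le K+\sqrt d\,L+W_n\le4\sqrt d\,W_n^2$. Together with \eqref{good}, this gives
\[
R_n(T_n^*)\le\Big(v(l)+\frac1L\Big)\Big(1+\frac{2^dd(2\sqrt L+1)}{L}\Big)+C\sup_\theta\E_\theta\big[W_n^{2s}I(W_n>\sqrt L)\big].
\]
The right side tends to $v(l)$ by (A1).
\end{proof}

Theorem \ref{main} has the following consequences.
\begin{enumerate}
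\item[(1)] Since $Z_{\bar b}=0$ almost surely under each $Q_h$, one-point priors give
\begin{equation}\label{onepoint}
v(l)\ge\sup_{b,\theta,h}\ l(\|h_{\bar b}\|)\,Q_h(N).
\end{equation}
Suppose that at $\theta=c$ we have $Q_h\ll Q_0$ for an unbounded set of $h$. With $b=\emptyset$, these $h$ have $Q_h(N)=1$, so $v(l)=l(\infty)$. For this $b$ the proof uses only sparsity at $c$, and we recover the conclusion of Leeb and P\"otscher.

\item[(2)] Suppose that for all $b$ and $\theta\in\Theta$
\begin{equation}\label{stable}
\|\check\theta_n(b)-\theta\|\le C_0\big(\|\hat\theta_n-\theta\|+\|\theta_{\bar b}-c_{\bar b}\|\big).
\end{equation}
This holds for the linear corrections of Wu and Zhou when their coefficient matrices are bounded. Then, for $l(u)=u^s$, \emph{an oracle estimator with $\limsup_nR_n<\infty$ exists if and only if}
\[
\Gamma_s=\sup_{b,\theta,h}\|h_{\bar b}\|^sQ_h(N)<\infty.
\]
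Necessity is \eqref{onepoint}. For sufficiency, let $C_1=\sup_{n,\theta}\E_\theta W_n^s$, and apply (A3) with $\theta_n+F/r_n\subset\Theta$. The second integral in \eqref{bayes} is at most the limit of the unconstrained Bayes risks, hence at most $C_1$. By \eqref{stable} and weak convergence,
\[
\int(\|Z-h\|-C_0\|h_{\bar b}\|)_+^s\,dQ_h\le C_0^sC_1.
\]
So the first integral in \eqref{bayes} is at most $(2C_0)^s(C_1+\Gamma_s)$.
\end{enumerate}

\subsection{Two models in which the price is small}

Formula \eqref{value} imposes one submodel at a time, even at points that lie in many submodels. The first example shows the effect of this.

\begin{theorem}\label{cube}
Let $X_1,\dots,X_n$ be i.i.d.\ uniform on $\theta+[-1/2,1/2]^d$, with $r_n=n$ and $l(u)=u^2$. Let $\check\theta_n(b)$ use the midrange in each coordinate of $b$. Then (A1)--(A3) hold, and for every $d$
\[
d/2+0.04<v(l)<d/2+0.35.
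\]
\end{theorem}

\begin{proof}
The vector of midranges, projected onto $\Theta$, satisfies (A1). Condition (A2) follows from $\|P_{n,\theta}-P_{n,\theta'}\|_{TV}\le Cn\|\theta-\theta'\|$. In the local parameter the likelihood is the indicator of a rectangle. Under $h$ this rectangle converges in law to $\prod_j[h_j-E_j,h_j+E_j']$, where the $E_j,E_j'$ are independent standard exponential variables. The continuous mapping theorem gives (A3), with this rectangle as the limiting observation. Up to a null set, $N$ is the event that side $j$ contains $0$ for every $j\in\bar b$. So $Q_h(N)=e^{-t}$, where $t=\sum_{j\in\bar b}|h_j|$.

The midpoint of each side has mean squared error $1/2$. Given $N$, the midpoint of side $j\in\bar b$ has mean squared error $1/2+h_j^2/4$, by lack of memory. The rule that reports $Z$ on $N$ and the midpoints elsewhere therefore has risk
\[
\frac d2+e^{-t}\sum_{j\in\bar b}\Big(\frac34h_j^2-\frac12\Big)\le\frac d2+\max_{t\ge0}e^{-t}\Big(\frac34t^2-\frac12\Big)<\frac d2+0.348.
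\]
The maximum is attained at $t=1+\sqrt{5/3}$. This bounds every $\mathcal{B}_{b,\theta}(\pi)$.

For the lower bound take $\bar b=\{1\}$. Let $\pi$ put $h_1=2$ and make the other coordinates independent and uniform on a long, fine grid. The first coordinate contributes $4e^{-2}>0.541$. The other sides are independent of $N$. Each contributes at least its Bayes risk, which tends to $\E(E_j+E_j')^2/12=1/2$ as the grid becomes longer and finer.
\end{proof}

By the case $d=1$, an oracle estimator that treats the coordinates separately exceeds the limiting risk $d/2$ of the midrange by at least $0.04d$. The excess of $T_n^*$ is less than $0.35$ in every dimension.

The second example is proved directly and does not use (A1)--(A3). That a heavy-tailed ancillary statistic can make the best equivariant estimator inadmissible is known from Perng (1970). Here the dominating estimator has the oracle property.

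\begin{theorem}\label{free}
Let $\sigma$ be observed and have density $\frac73\sigma^{-10/3}$ on $(1,\infty)$. Given $\sigma$, let $X_1,\dots,X_n$ be i.i.d.\ uniform on $\theta+[-\sigma,\sigma]^d$. Let $\hat\theta_n$ be the vector of midranges, which maximizes the likelihood and is best equivariant. Put $T_{nj}=c_j$ if $\max_i|X_{ij}-c_j|\le\sigma$, and $T_{nj}=\hat\theta_{nj}$ otherwise. Then $T_n$ has the oracle property, with the ideal estimators of Theorem \ref{cube}, and
\[
\E_\theta\|T_n-\theta\|^2<\E_\theta\|\hat\theta_n-\theta\|^2<\infty\quad\hbox{for all }\theta\in\mathbb{R}^d\hbox{ and }n\ge1.
\]
\end{theorem}

\begin{proof}
The risk of $\hat\theta_n$ is finite because $\E\sigma^2<\infty$. If $\theta_j=c_j$, then $T_{nj}=\theta_j$ almost surely. Suppose that $\delta=|\theta_j-c_j|>0$, and put $x=\delta/(2\sigma)$. Given $\sigma$, the event $\max_i|X_{ij}-c_j|\le\sigma$ has probability $(1-x)_+^n\to0$. This proves the oracle property.

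Given $\sigma$ and that event, the $X_{ij}$ are uniform on an interval of half-length $\sigma(1-x)$, centered at distance $\sigma x$ from $\theta_j$. So, given $\sigma$, the risk of $T_{nj}$ minus that of $\hat\theta_{nj}$ is $\sigma^2\varphi(x)$, where
\[
\varphi(x)=(1-x)_+^n\Big\{3x^2-\frac{2(1-x)^2}{(n+1)(n+2)}\Big\}.
\]
Integrating over $\sigma$ gives a positive multiple of $\int_0^{\min(1,\delta/2)}x^{-2/3}\varphi(x)\,dx$. On $(0,1)$ the function $\varphi$ changes sign once, from negative to positive, and two beta integrals give
\[
\int_0^1x^{-2/3}\varphi(x)\,dx=\frac{\Gamma(1/3)\,n!}{\Gamma(n+10/3)}\Big(\frac43-2\Big)<0.
\]
Hence all the partial integrals are negative.
\end{proof}

\subsection{The optimal error exponent for i.i.d.\ data}

We return to the i.i.d.\ setting of Section 2.2. The \emph{error exponent} of a $\Theta$-valued sequence $T_n$ is
\[
\liminf_{t\to\infty}\ -\frac1t\log\ \limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\Pr_\theta\big(nH^2(T_n,\theta)>t\big).
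\]

\begin{theorem}\label{exponent}
\begin{enumerate}
\item[(1)] If $\Pr_c(T_n=c)\to1$, then for every $t>0$
\[
\limsup_{n\to\infty}\ \sup_\theta\Pr_\theta\big(nH^2(T_n,\theta)>t\big)\ge e^{-\kappa(c)t}.
\]
\item[(2)] Under (B1) and (B2), for any list of submodels, all $n$ and all $t>0$,
\[
\sup_\theta\Pr_\theta\big(nH^2(T_n^\dagger,\theta)>t\big)\le C\exp(-\gamma t+Ct^{3/4}).
\]
\item[(3)] Assume (B1), (B2) and $\kappa(c)=\inf_\Theta\kappa$. Then the largest error exponent of a sparse estimator is exactly $\kappa(c)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Fix $M\ge4$ and $t'>t$. Let $\kappa_M$ be the inner $\liminf$ in the definition of $\kappa(c)$. Let $\theta\to c$ along a sequence attaining it, and put $n=\lceil t'/H^2(\theta,c)\rceil$ and $A=A_M(\theta,c)$. The event $\Omega_n$ that no observation lies in $A$ has $\Pr_\theta(\Omega_n)\to e^{-\kappa_Mt'}$. On $A^c$ we have $p_\theta\le Mp_c$, so, with $0/0=0$,
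\begin{align*}
\int_{A^c}\frac{p_\theta^2}{p_c}&=\int_{A^c}\frac{(p_\theta-p_c)^2}{p_c}+1-2P_\theta(A)+P_c(A)\\
&\le1+(1+\sqrt M)^2H^2(\theta,c).
\end{align*}
By the Cauchy--Schwarz inequality,
\[
\Pr_\theta(\Omega_n,\ T_n\ne c)^2\le\exp\{(1+\sqrt M)^2nH^2(\theta,c)\}\,\Pr_c(T_n\ne c)\to0.
\]
Thus $\liminf\Pr_\theta(T_n=c)\ge e^{-\kappa_Mt'}$, while $nH^2(c,\theta)>t$. Let $M\to\infty$ and $t'\downarrow t$.

(2) This is Theorem \ref{sets}(ii), because $T_n^\dagger\in S_n\cup\{\bar\theta_n\}$.

(3) If $\kappa(c)=0$, part (1) suffices. Otherwise take $\gamma=\kappa(c)$ and the coordinate list, and use (1), (2) and Theorem \ref{select}(2). It remains to check that this $\gamma$ is allowed, that is, $\inf_\Theta\kappa\le1/2$.

Suppose that $\inf_\Theta\kappa>k>1/2$, and choose $M\ge4$ with $(1-M^{-1/2})^{-2}<2k$. For each $\xi$ there is an integer $m$ such that $P_\theta(A_M(\theta,\xi))\ge kH^2(\theta,\xi)$ whenever $H(\theta,\xi)<1/m$. Uncountably many points share one $m$, so two of them, say $\xi\ne\xi'$, have $H(\xi,\xi')<1/m$. The sets $A_M(\xi,\xi')$ and $A_M(\xi',\xi)$ are disjoint. The inequality preceding \eqref{mass} then gives
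\[
2kH^2(\xi,\xi')\le(1-M^{-1/2})^{-2}H^2(\xi,\xi'),
\]
a contradiction.
\end{proof}

The following points illustrate Theorem \ref{exponent}.
\begin{enumerate}
\item[(1)] In location models, and in linear regression with random design, $\kappa$ is constant on the interior of $\Theta$ and no smaller on its boundary. So the condition $\kappa(c)=\inf_\Theta\kappa$ holds automatically.
\item[(2)] For uniform distributions on sets of equal measure, $\kappa\equiv1/2$. Consider also the location family of a step density with positive heights $f_1,\dots,f_k$ on adjacent intervals, and put $f_0=f_{k+1}=0$. Then
\[
\kappa(c)=\min(f_1,f_k)\Big/\sum_{i=0}^k(\sqrt{f_{i+1}}-\sqrt{f_i})^2.
\]
Both values are read off directly from the definition.
\item[(3)] Let $\hat b_n$ be the model that $T_n^\dagger$ selects from the coordinate list, or the full model if it selects none. Under the conditions of Theorem \ref{select}(2), $\check\theta_n(\hat b_n)$ has the oracle property. If \eqref{stable} holds, its error is at most $C_0(\|\hat\theta_n-\theta\|+\|T_n^\dagger-\theta\|)$. So the ideal estimators of Wu and Zhou can be kept, and only their thresholding step needs to be replaced.
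\end{enumerate}

\begin{remark}\rm
Theorem 4.2 of Wu and Zhou gives the limit $l(\infty)$ for their estimator in every model. Under (A1)--(A3), Theorem \ref{main} shows that the oracle property forces this limit exactly when $v(l)=l(\infty)$. In all other cases it is caused by the thresholding. The constrained risk inequalities of Brown and Low (1996) and Duchi and Ruan (2018) also bound the cost of superefficiency from below. They require a finite chi-square divergence, which fails when the alternative has a part singular to the null.
\end{remark}

\section{Further discussions}

The price of the oracle property is determined by the set $N$ on which the limiting data fail to refute a submodel. On $N$ an oracle estimator has no choice, and off $N$ it is unconstrained. Three further points deserve mention.

\medskip
\noindent\textbf{1. Many center points.}
Wu and Zhou ask why one center should be preferred to another. Under (B1), (B2) and $\inf_\Theta\kappa>0$, no choice among countably many centers is needed. If the rational points of $\Theta$ are listed as one-point submodels, then $T_n^\dagger$ equals any rational true value with probability tending to one, and it still obeys Theorem \ref{exponent}(2).

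\medskip
\noindent\textbf{2. Scope.}
The results do not rehabilitate oracle procedures in regular models, where $v(l)=l(\infty)$. Both new estimators use full knowledge of the model, $T_n^*$ is randomized, and we make no claim about computation. The dimension $d$ is fixed as $n\to\infty$.

\medskip
\noindent\textbf{3. Open questions.}
We do not have a closed form for $v(l)$ in Theorem \ref{cube}. When $\kappa$ varies along the hyperplanes $\theta_j=c_j$, the two bounds in Theorem \ref{exponent} need not meet, and we have not determined the optimal exponent in that case.

\appendix
\section{Appendix: Proofs of the theorems}

\subsection{Proof of Theorem \ref{local}}

Suppose the theorem fails. By compactness there are a set $b$, a subsequence of $n$, and points $\vartheta_n\to\theta^0$ in $\Theta_b$ for which no such rule exists. We work in the coordinates $h=r_n(\theta-\vartheta_n)$. Then $\Pi$ is the projection onto $\mathbb{K}=\{\|h\|\le K\}$, and the ideal estimator is $Z_n$.

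The loss is bounded and uniformly continuous on $[0,2K]$. By (A2) we can therefore choose finite sets $F\subset\mathbb{K}$ and $G\subset F\cap\mathbb{L}_b\cap\mathbb{Q}^d$ so dense that the following holds for large $n$. Any $\mathbb{K}$-valued rule that satisfies (i) on $F$ and (ii) on $G$, both with $\varepsilon/2$, satisfies (i) and (ii) in full.

Consider randomized rules that either \emph{defer}, reporting $\Pi Z_n$, or report a point of $\mathbb{K}$ of their own choice. Put $M=2(v+1)/\varepsilon$, and let the cost of a rule $D$ at $h\in F$ be
\[
\E_h\,l(\|D-h\|)+M\sum_{g\in G}\Pr_g(D\hbox{ does not defer}).
\]
The cost vectors form a bounded convex subset of $\mathbb{R}^F$. By the minimax theorem, the infimum of the largest cost is the largest Bayes cost over priors $\pi$ on $F$. Minimizing under the integral shows that the Bayes cost of $\pi$ is
\[
\int\Psi_\pi\big(Z_n,(p_{n,\vartheta_n+h/r_n})_{h\in F}\big)\,d\mu_n,
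\]
where
\[
\Psi_\pi(z,q)=\min\Big\{\Lambda_\pi(\Pi z,q),\ \min_{a\in\mathbb{K}}\Lambda_\pi(a,q)+M\sum_{g\in G}q_g\Big\}.
\]
By (A3) this converges to $\int\Psi_\pi(Z,q)\,d\nu$. The convergence is uniform in $\pi$, because all these integrals are $l(2K)$-Lipschitz in $\pi$ for the $\ell_1$ norm.

Bound $\Psi_\pi$ by its first term on $N$, and by its second term on $N^c$, where $\sum_{g\in G}q_g=0$. Projection onto $\mathbb{K}$ does not increase the distance to any $h\in F$. Hence
\[
\int\Psi_\pi(Z,q)\,d\nu\le\mathcal{B}_{b,\theta^0}(\pi)\le v.
\]
For large $n$, some rule therefore has all its costs at most $v+\varepsilon/2$. Under each $g\in G$ it fails to defer with probability at most $(v+1)/M=\varepsilon/2$. This rule satisfies (i) and (ii), a contradiction.\hfill\rule{0.3em}{0.5em}

\subsection{Proof of Theorem \ref{sets}}

We need a form of the $\varepsilon$-net theorem (Haussler and Welzl, 1987) with the exact exponent. Its proof uses a long second sample, as in Devroye (1982).

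\begin{lemma}\label{net}
Let $\mathcal{A}$ be a class of subsets of a set $B$, with VC dimension at most $w$. Suppose that $nP(B)\le\tau$ and that $nP(A)\ge\lambda\ge1$ for all $A\in\mathcal{A}$. Then the probability that some $A\in\mathcal{A}$ contains none of $n$ independent observations from $P$ is at most $C_w(\lambda\tau)^we^{-\lambda}$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal{A}\ne\emptyset$, so that $\tau\ge1$. Let $k=\lceil\lambda\rceil$ and draw $kn$ further observations. By Chebyshev's inequality, a given $A\in\mathcal{A}$ contains at least $u=k\lambda-\sqrt{2k\lambda}$ of them with probability at least $1/2$. So the probability in question is at most twice the probability that some $A$ contains at least $u$ of the pooled observations and none of the first $n$.

Condition on the pooled sample up to order. A given set of at least $u$ observations avoids the first $n$ positions with probability at most $e^{-u/(k+1)}\le e^{3-\lambda}$. By Sauer's lemma, $\mathcal{A}$ picks out at most $(Y+1)^w$ sets, where $Y$ counts the pooled observations in $B$. The variable $Y$ is binomial with mean at most $3\lambda\tau$, so $\E(Y+1)^w\le C_w(\lambda\tau)^w$.
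\end{proof}

Fix $\theta$, and choose $a\in\mathcal{G}_n$ with $\rho_n(a,\theta)\le1$. By enlarging $C$ we may assume that $R\ge5$.

\medskip
\emph{Step 1: the preliminary estimator.} Let $a'\in\mathcal{G}_n$ with $r=\rho_n(a,a')>1$, and put $\phi=\psi_{aa'}-1$. The function $(z+\eta)/(1+\eta z)$ is concave in $z\ge0$, so it lies below its tangent at $z=1$. Therefore
\[
\int\phi\,dP_a\le-\frac{1-\eta}{1+\eta}\,\frac{H^2(a,a')}2.
\]
Also $|\phi|\le1/\eta$ and $|\phi|\sqrt{p_a}\le|\sqrt{p_{a'}}-\sqrt{p_a}|$. Write
\[
p_\theta-p_a=2\sqrt{p_a}(\sqrt{p_\theta}-\sqrt{p_a})+(\sqrt{p_\theta}-\sqrt{p_a})^2.
\]
The Cauchy--Schwarz inequality then gives
\[
n\int\phi\,dP_\theta\le-(1-2\eta)r^2/2+2r+1/\eta\le-r^2/2+4r^{3/2}.
\]
By Markov's inequality, $a'$ beats $a$ with probability at most $\exp(-r^2/2+4r^{3/2})$.

Since $\psi_{aa'}\psi_{a'a}=1$, one of any two points beats the other. Hence
\[
\rho_n(\bar\theta_n,a)\le\max\{\Delta(a),\Delta(\bar\theta_n)\}=\Delta(a).
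\]
Summing over $a'$ in shells of unit width and using (B1), we obtain
\begin{equation}\label{prelim}
\Pr_\theta(\rho_n(\bar\theta_n,\theta)>R)\le C\exp(-R^2/2+CR^{3/2}).
\end{equation}

\emph{Step 2: proof of (i).} Let $\kappa(\xi)\ge\gamma$ and fix $m\ge2$. For large $n$, every $a'$ with $\rho_n(a',\xi)\le m^2$ satisfies
\[
P_{a'}(A_{4^m}(a',\xi))\ge(\gamma-m^{-4})H^2(a',\xi),
\]
which implies \eqref{level}. So $m_n(\xi)\to\infty$. With $m=m_n(\xi)$, (B1), \eqref{mass} and \eqref{prelim} give
\[
\Pr_\xi(\xi\notin S_n)\le\Pr_\xi(\rho_n(\bar\theta_n,\xi)>m)+Cm^{2\beta+4}4^{-m}\to0.
\]

\emph{Step 3: proof of (ii).} The point $\bar\theta_n$ is covered by \eqref{prelim}, since $\gamma\le1/2$. Suppose that $\xi\in S_n$ and $\rho_n(\xi,\theta)>R$. Put $m=m_n(\xi)$ and $r=\rho_n(a,\xi)>R-1$.

If $r>m^2$, then
\[
\rho_n(\bar\theta_n,\theta)\ge r-1-m>r-1-\sqrt r\ge R-2-\sqrt R.
\]
By \eqref{prelim}, the probability that such a $\xi$ exists satisfies the bound in (ii).

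Now let $r\le m^2$. Then $A=A_{4^m}(a,\xi)$ contains no observation, and $nP_a(A)\ge\gamma r^2-1$. Choose $a'\in\mathcal{G}_n$ with $\rho_n(a',\xi)\le1$, and put $r'=\rho_n(a,a')>R-2$ and $B=A_4(a,a')$. On $A\setminus B$ we have $\sqrt{p_{a'}}\ge\sqrt{p_a}/2$ and $\sqrt{p_\xi}<\sqrt{p_a}/4$. Hence $nP_a(A\setminus B)\le16\rho_n^2(a',\xi)\le16$. With \eqref{mass} this gives
\[
\gamma r'^2-r'-17\le nP_a(A\cap B)\le nP_a(B)\le4r'^2.
\]
Every event $E$ satisfies $|\sqrt{nP_\theta(E)}-\sqrt{nP_a(E)}|\le\rho_n(a,\theta)\le1$. Consequently
\[
nP_\theta(A\cap B)\ge\lambda:=\gamma r'^2-5r'-17,\qquad nP_\theta(B)\le\tau:=(2r'+1)^2.
\]
Here $B$, $\lambda$ and $\tau$ depend on $\xi$ only through $a'$. For a given $a'$, the sets $A\cap B$ form a nonrandom class of VC dimension at most $w$. By Lemma \ref{net}, or trivially if $\lambda<1$, the probability that one of them contains no observation is at most
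\[
Cr'^{4w}\exp(-\gamma r'^2+5r').
\]
Summing over $a'\in\mathcal{G}_n$ with $r'>R-2$, by means of (B1), proves (ii).\hfill\rule{0.3em}{0.5em}

\end{document}
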